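# The range of utility based pricing in incomplete markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve an inverse problem for utility based hedging. An investor with a utility function on the whole real line, and absolute risk aversion at most $\gamma$, quotes indifference prices for bounded claims. The investor hedges in a frictionless, locally bounded semimartingale market which we do not observe. We show that the pointwise closure of the resulting pricing rules consists exactly of the normalized, increasing, cash additive functionals which are convex in the claim $B$ and concave in $e^{\gamma B}$. Without normalization and cash additivity, the same conditions describe the closure of the value functions, up to sign and affine rescaling. Finitely many quotes must satisfy a system of entropy inequalities, and they are reproduced exactly when these hold strictly. For exponential utility with risk aversion $\gamma$ and claims on $n\ge3$ states, $n$ risky assets are necessary and sufficient to generate the whole closure, even with continuous trading.

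## 1. Introduction and statement of results

The subject of this paper is the converse to the theory of utility based hedging. That theory starts from a market and a utility function, and produces a price for each contingent claim. We start from the prices, and ask whether some market and some utility function could have produced them.

The direct problem is well understood. The articles [18, 6, 9] treat exponential utility, and Owen [16] treats general utility functions on the real line, with a short position in a bounded claim. The articles [17, 4] admit unbounded claims and study the indifference price, which is a convex risk measure in the sense of [8], up to sign. Its second order behavior, for utility functions on the half-line, is found in [11]. The articles [10, 15] ask which properties of the utility function pass to the value function. These results give properties which prices and value functions must have. To our knowledge, it has not been determined which convex risk measures actually occur.

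Questions of this type go back to Afriat [1] in consumer theory, and to Varian [20] for portfolio choice with observed assets. Machina [14] studies preferences induced by unobserved actions. In our problem the unobserved actions must be the trading strategies of a frictionless, arbitrage-free market. We show that a bound on risk aversion adds exactly one axiom to those of a convex risk measure, up to closure. We then show that quotes can force a lower bound on the number of assets used for hedging.

Fix $\gamma>0$. Let $\mathcal U_\gamma$ be the set of $C^2$ functions $U:\mathbb R\to\mathbb R$ with $U'>0$ and

$$U'(-\infty)=\infty,\qquad U'(\infty)=0,\qquad 0<A:=-U''/U'\le\gamma. \tag{1}$$

*Exponential utility* will always mean $U(x)=-e^{-\gamma x}$.

Claims are the elements of $L^\infty=L^\infty(\Omega_0,\mathcal G,P_0)$, and $E_0$ denotes expectation under $P_0$. A *market* consists of:

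- a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le T},P)$ satisfying the usual conditions, with $\mathcal F_0$ trivial and $T$ finite;
- a locally bounded $\mathbb R^d$-valued semimartingale $S$ which has an equivalent local martingale measure;
- an $\mathcal F_T$-measurable map $\iota:\Omega\to\Omega_0$ whose law is equivalent to $P_0$.

We identify $B$ with $B\circ\iota$. Thus the observer knows which events are possible, but does not know the investor's beliefs, information or hedging instruments.

A *one-period* market is one in which nothing happens before $T$, and $S_T$ takes finitely many values. An *elementary* market is a lottery, drawn at time $T/2$, among finitely many one-period markets.

A portfolio $H$ is admissible if $H\cdot S$ is uniformly bounded below. For $U\in\mathcal U_\gamma$ put

$$u(B):=\sup_{H\text{ admissible}}E\big[U\big((H\cdot S)_T-B\big)\big]. \tag{2}$$

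The value function of [16] is $x\mapsto u(B-x)$. As there, we assume that

$$u(0)<U(\infty). \tag{3}$$

Since utility is defined only up to an affine map, we call each $\beta-\alpha u$, with $\alpha>0$ and $\beta\in\mathbb R$, a *loss functional*. The *indifference price* $p(B)$ is the solution of

$$u\big(B-p(B)\big)=u(0). \tag{4}$$

A nonzero initial capital is covered by translating $U$.

Let $\mathcal D_\gamma$ be the set of increasing convex functionals $\ell:L^\infty\to\mathbb R$ such that

$$w\mapsto \ell(\gamma^{-1}\log w)\quad\text{is concave on }\{e^{\gamma B}:B\in L^\infty\}. \tag{5}$$

Let $\mathcal P_\gamma$ be the set of $p\in\mathcal D_\gamma$ with $p(0)=0$ and $p(B+c)=p(B)+c$ for all constants $c$. Closures are taken among real-valued functionals, for pointwise convergence.

Our main result is the following.

**THEOREM 1.1.** *Let $U$ range over $\mathcal U_\gamma$, and let the market range over all those satisfying (3). Then:*

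(i) *The closure of the set of loss functionals is $\mathcal D_\gamma$. It is unchanged if we use only one-period markets and any one $U\in\mathcal U_\gamma$ with $A(-\infty)=\gamma$ and $A(\infty)=0$.*

(ii) *The closure of the set of indifference prices is $\mathcal P_\gamma$. It is unchanged if we use only one-period markets and any one $U\in\mathcal U_\gamma$ with $A(-\infty)=\gamma$, for instance exponential utility.*

The next result removes the closure when the restrictions hold strictly. For $Y,Y'\in L^1_+(P_0)$ write
$$D(Y|Y')=E_0[Y\log(Y/Y')-Y+Y']\in[0,\infty],$$
and let $\mathcal H(Q|Q')$ denote relative entropy.

**THEOREM 1.2.** *Let $B_0,\dots,B_m\in L^\infty$.*

(i) *If $\ell_j$ is the value at $B_j$ of a loss functional, then there exist $Y_j\in L^1_+(P_0)$ with*

$$\ell_j\ge\ell_k+E_0[Y_k(B_j-B_k)]+\gamma^{-1}D(Y_k|Y_j),\qquad j\ne k. \tag{6}$$

*Conversely, suppose that (6) holds strictly, and fix $U\in\mathcal U_\gamma$ with $A(-\infty)=\gamma$ and $A(\infty)=0$. Then the $\ell_j$ are the values of a loss functional of $U$ in an elementary market.*

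(ii) *Let $B_0=0$ and $p_0=0$. If the $p_j$ are the indifference prices of the $B_j$, then there exist probability measures $Q_j\ll P_0$ with*

$$p_j\ge p_k+E_{Q_k}[B_j-B_k]+\gamma^{-1}\mathcal H(Q_k|Q_j),\qquad j\ne k. \tag{7}$$

*Conversely, if (7) holds strictly, then the $p_j$ are the exponential indifference prices of the $B_j$ in an elementary market.*

(iii) *Suppose that $L^\infty=\mathbb R^n$. Let $p\in\mathcal P_\gamma$ be of class $C^2$, with*

$$0<D^2p(B)[f,f]<\gamma\operatorname{Var}_{\nabla p(B)}(f) \tag{8}$$

*for all $B$ and all nonconstant $f$. On any given bounded set, $p$ equals the exponential indifference price in a market where $S$ is a bounded $\mathbb R^n$-valued $P$-martingale.*

Dynamic trading in a few assets can span a large space of claims [7], and a single asset can complete any finite state space. One might therefore expect a single asset to suffice in Theorem 1.1(ii). It does not.

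**THEOREM 1.3.** *Suppose that $L^\infty=\mathbb R^n$ with $n\ge3$. Let $\mathcal P_\gamma^d$ be the closure of the exponential indifference prices in all markets with $d$ risky assets. Then*
$$\mathcal P_\gamma^1\subsetneq\mathcal P_\gamma^2\subsetneq\dots\subsetneq\mathcal P_\gamma^n=\mathcal P_\gamma .$$

Thus, for $d<n$, finitely many approximate quotes of an exponential investor with known risk aversion can prove that more than $d$ assets are being traded.

**REMARKS 1.4.** (i) At a fixed initial capital, the passage from exponential utility to all of $\mathcal U_\gamma$ produces no new pricing rules, up to closure. Its effect appears when the capital varies, and Theorem 1.1(i) describes that effect. One utility function which generates all of $\mathcal D_\gamma$ equals $(1-e^{-\gamma x})/\gamma$ for $x\le0$ and $\log(1+\gamma x)/\gamma$ for $x\ge0$. It has reasonable asymptotic elasticity, as required in [16].

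(ii) The system (7) is jointly convex in the prices and the measures, so testing a set of quotes is a convex feasibility problem. Suppose that no two of the claims differ by a constant. The rule $(2/\gamma)\log E_0[e^{\gamma B/2}]$, with its gradients, then satisfies (7) strictly. By convexity, the strict solutions are dense among all solutions.

(iii) The inclusions in $\mathcal D_\gamma$ and $\mathcal P_\gamma$ use only that the terminal gains form a convex set containing $0$, each gain being bounded below. Convex transaction costs and convex portfolio constraints therefore produce nothing outside the closure of the frictionless theory.

(iv) We do not describe $\mathcal P^d_\gamma$ for $d<n$, or decide exactly which elements of the closures are attained. Nor do we describe the closure for a single utility function without the stated limits of $A$.

## 2. Approximating a pricing rule by limiting positions

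We first show that any element of $\mathcal D_\gamma$ on a finite state space agrees, at finitely many claims, with the value of a constrained problem. We then show how a frictionless market can imitate the constraint.

Call $\ell$ *homogeneous* if $\ell(B+c)=e^{\gamma c}\ell(B)$ for all constants $c$. We begin with the necessity of our conditions.

**LEMMA 2.1.** *The function $x\mapsto u(B-x)$ is finite, continuous and strictly increasing. Moreover $-u\in\mathcal D_\gamma$, and (4) defines an element of $\mathcal P_\gamma$. An increasing, cash additive functional $p$ with $p(0)=0$ belongs to $\mathcal P_\gamma$ if and only if $e^{\gamma p}\in\mathcal D_\gamma$.*

PROOF. The functional $u$ is decreasing, concave, never $-\infty$, and finite at $0$. Hence it is finite everywhere.

The bound $A\le\gamma$ says that $U'(z)e^{\gamma z}$ is increasing. If $U(\infty)<\infty$, integration gives
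$$U(\infty)-U(z)\le e^{\gamma c}\big(U(\infty)-U(z+c)\big),\qquad c\ge0.$$
So in all cases (3) implies that $u(B)<U(\infty)$ for every $B$. The concave function $x\mapsto u(B-x)$ tends to $U(\infty)$, and is therefore strictly increasing. It follows that (4) has a unique solution, which lies between $-\|B\|_\infty$ and $\|B\|_\infty$.

For fixed $X$, the derivative of $w\mapsto-U(X-\gamma^{-1}\log w)$ is $\gamma^{-1}e^{-\gamma X}U'(z)e^{\gamma z}$, where $z=X-\gamma^{-1}\log w$. This decreases in $w$. Taking expectations and an infimum proves (5) for $-u$.

Now let $p$ be increasing and cash additive, with $p(0)=0$. Suppose that the sets
$$\{B:p(B)\le0\}\quad\text{and}\quad\{e^{\gamma B}:p(B)\ge0\}$$
are convex. Convexity of the first makes $p$ convex. As a function of $w=e^{\gamma B}$, the functional $e^{\gamma p}$ is positive and positively homogeneous, so convexity of the second makes it concave. Hence both $p$ and $e^{\gamma p}$ lie in $\mathcal D_\gamma$. Conversely, if either of them lies in $\mathcal D_\gamma$, then both sets are convex.

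For an indifference price, the two sets are a sublevel set and a superlevel set of $-u$, so they are convex. ∎

The next lemma is an exponential counterpart of the smooth convex interpolation theorem of [19]. The connection between tangent bounds such as (9) and infimal convolution is known in convex analysis [12]. Infimal convolution was used to describe hedging in [2].

**LEMMA 2.2.** (i) *If $\ell\in\mathcal D_\gamma$, and $Y_j\in L^1_+(P_0)$ is a subgradient of $\ell$ at $B_j$, then (6) holds with $\ell_j=\ell(B_j)$.*

(ii) *If (6) holds, then the functional $\hat\ell$ in (10) belongs to $\mathcal D_\gamma$ and satisfies $\hat\ell(B_j)=\ell_j$ for all $j$.*

PROOF. (i) Fix $B$, and put $\zeta=e^{\gamma(B-B_j)}-1$. The function
$$t\mapsto\ell\big(B_j+\gamma^{-1}\log(1+t\zeta)\big)$$
is concave on a neighborhood of $[0,1]$. It dominates the smooth function $\ell_j+\gamma^{-1}E_0[Y_j\log(1+t\zeta)]$, with equality at $t=0$. Its only supergradient at $0$ is therefore $\gamma^{-1}E_0[Y_j\zeta]$. Consequently

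$$\ell_k+E_0[Y_k(B-B_k)]\le\ell(B)\le\ell_j+\gamma^{-1}E_0\big[Y_j(e^{\gamma(B-B_j)}-1)\big]. \tag{9}$$

To obtain (6), put $g=\gamma(B-B_j)$ and use
$$D(Y_k|Y_j)=\sup_{g\in L^\infty}E_0[Y_kg-Y_j(e^g-1)].$$

(ii) All the divergences are finite, so the $Y_j$ have a common support $\Gamma$. Put
$$r_j=\gamma^{-1}E_0[Y_j]-\ell_j,\qquad h^j=B_j-\gamma^{-1}\log Y_j\quad\text{on }\Gamma.$$
Let $C$ be the convex hull of the pairs $(r_j,h^j)$, and define

$$\hat\ell(B):=\inf_{(r,h)\in C}\big\{\gamma^{-1}E_0[1_\Gamma e^{\gamma(B-h)}]-r\big\}. \tag{10}$$

The expression in braces is finite, bounded below, and jointly convex in $(B,r,h)$. It is also increasing and affine in $e^{\gamma B}$. Hence $\hat\ell\in\mathcal D_\gamma$.

Take $B=B_k$. The expression equals $\ell_k$ at $(r_k,h^k)$. Since $e^{\gamma(B_k-h)}\ge Y_k(1+\gamma(h^k-h))$ on $\Gamma$, it is everywhere at least
$$\gamma^{-1}E_0[Y_k]+E_0[Y_k(h^k-h)]-r.$$
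This is affine in $(r,h)$. At $(r_j,h^j)$ it equals
$$\ell_j-E_0[Y_k(B_j-B_k)]-\gamma^{-1}D(Y_k|Y_j),$$
which is at least $\ell_k$ by (6). ∎

If $\ell$ is homogeneous, its subgradients satisfy $E_0[Y_j]=\gamma\ell_j$, so that $r=0$ on $C$. Conversely, if $r=0$ on $C$, then $\hat\ell$ is homogeneous.

It is well known that the risk of a jump acts like a portfolio constraint; see [13] and the corner solutions of [3]. We need the following form of this observation. Let $\Omega_0=\{1,\dots,n\}$. Consider finitely many scenarios $s$, each with a weight $\pi_s>0$, a return $R_s\in\mathbb R^d$ and a state $i(s)$. We assume that every state occurs.

**LEMMA 2.3.** *Let $U\in\mathcal U_\gamma$ satisfy $A(-\infty)=\gamma$, and let $C\subset\mathbb R^d$ be a compact convex set containing $0$. Then*

$$B\mapsto\min_{h\in C}\Big\{-\sum_s\pi_sU\big(h\cdot R_s-B(i(s))\big)\Big\} \tag{11}$$

*lies in the closure of the functionals $-\alpha u$ of one-period markets with $d$ assets.*

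PROOF. The minimum is continuous in $C$ for the Hausdorff distance. We may therefore assume that $C$ is a bounded polytope of the form $\{h:v_k\cdot h\le1\text{ for all }k\}$.

For large $L$ and each $k$, add a scenario with state $1$, return $-Lv_k$ and weight $1/|U(-L)|$. Normalize the weights to obtain $P$. Since $C$ is bounded, each $h\ne0$ loses money in one of the new scenarios. The market is thus finite and free of arbitrage, and (3) holds.

For a suitable $\alpha$, the value $-\alpha u(B)$ is the minimum over all $h\in\mathbb R^d$ of the expression in (11) plus
$$-\sum_k\frac{U(-L\,v_k\cdot h-B(1))}{|U(-L)|}.$$
As $x\to\infty$, we have $|U(-x)|=e^{\gamma x+o(x)}$ and $|U(x)|=O(x)$. Fix $\varepsilon>0$ and let $L\to\infty$. The added sum then:

- tends to $0$ at each interior point of $C$;
- is at least $-o(1)$, uniformly on $(1+\varepsilon)C$;
- tends to $\infty$, uniformly on the boundary of $(1+\varepsilon)C$.

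By convexity, the minimum is eventually attained in $(1+\varepsilon)C$. Its limit points therefore lie between the values of (11) for $(1+\varepsilon)C$ and for $C$. Now let $\varepsilon\to0$. ∎

## 3. Proofs

The three theorems will be deduced from Lemmas 3.1, 3.2 and 3.3. In these lemmas $L^\infty=\mathbb R^n$.

**LEMMA 3.1.** *Let $\ell\in\mathcal D_\gamma$, and let $U\in\mathcal U_\gamma$ satisfy $A(-\infty)=\gamma$.*

(i) *If $A(\infty)=0$, or if $\ell$ is homogeneous, then $\ell$ lies in the closure of the loss functionals of $U$ in one-period markets.*

(ii) *If $U$ is exponential and $\ell$ is homogeneous, then it suffices to use $n$ assets and $\beta=0$.*

Let $\mathcal K$ be the set of finite sums of functions

$$F(B)=\min_{h\in\mathbb R^n}\sum_s\pi_s\exp\big(\gamma(B(i(s))-h\cdot R_s)\big) \tag{12}$$

arising from one-period markets with $n$ assets, the weights not being normalized.

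**LEMMA 3.2.** *Every homogeneous $F\in\mathcal D_\gamma$ of class $C^2$ can be approximated by elements of $\mathcal K$, in the $C^2$ norm on any compact set.*

For the last lemma we choose the unit of money so that $\gamma=1$. Let $1\le d<n$ and $\theta=1/(2n)$. Define claims $c^a$ and probability vectors $q^k$ by
$$c^a=\theta-1_{\{a\}},\qquad q^k=\theta+\tfrac12\,1_{\{k\}},\qquad 1\le a,k\le n.$$
Each family is linearly independent, and $q^k\cdot c^a=0$ for $k\neq a$, while $q^a\cdot c^a=-\frac12$. Put

$$p_*(B):=\min_{t\in[0,1]^{d+1}}\log\frac1n\sum_{i=1}^n\exp\Big(B(i)-\sum_{a=1}^{d+1}t_ac^a(i)\Big). \tag{13}$$

This is the price quoted by an investor who may sell up to one unit of each of $d+1$ Arrow securities at the price $\theta$. At $B=0$ the minimum is attained at $t=0$, so $p_*(0)=0$.

**LEMMA 3.3.** *Suppose that the exponential indifference prices of a sequence of markets converge to $p_*$. After a change of $P$ which does not affect the prices, each market carries measures $Q^1,\dots,Q^n$ equivalent to $P$, and integrals $G^a=H^a\cdot S$ for $1\le a\le d+1$, such that along the sequence:*

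(i) *The law of $\iota$ under $Q^k$ tends to $q^k$. For all $i,k,l$, the variation distance between $Q^k(\,\cdot\,|\iota=i)$ and $Q^l(\,\cdot\,|\iota=i)$ tends to $0$.*

(ii) *$G^a_T-c^a\to0$ in probability.*

(iii) *For $k\ne a$, let $M^{k,a}_t=E_{Q^k}[c^a|\mathcal F_t]$. For every sequence of predictable processes $K$ with $|K|\le1$,*
$$(K\cdot G^a)_T-(K\cdot M^{k,a})_T\to0\quad\text{in probability}.$$

By (i), convergence to zero in probability means the same under each $Q^k$. We suppress the index of the market throughout.

**PROOF OF LEMMA 3.1.** Fix finitely many claims $B_j$. Adding $\varepsilon\sum_ie^{\gamma B(i)}$ to $\ell$ preserves the hypotheses, so we may assume that the subgradients of $\ell$ are strictly positive. By Lemma 2.2, $\ell$ then agrees at the $B_j$ with

$$\min_{(r,h)\in C}\Big\{\gamma^{-1}\sum_{i=1}^ne^{\gamma(B(i)-h_i)}-r\Big\} \tag{14}$$

for a polytope $C\subset\mathbb R^{1+n}$. Here the masses $P_0(\{i\})$ have been absorbed into $h$. If $\ell$ is homogeneous, then $r=0$ on $C$.

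For (ii), regard $C$ as a subset of $\mathbb R^n$ and choose $h^0\in C$. Apply Lemma 2.3 to the constraint $C-h^0$. Scenario $i$ has state $i$, weight $\gamma^{-1}e^{-\gamma h^0_i}$, and the unit vector $e_i$ as its return.

For (i), we use $n+1$ assets and three large parameters $\kappa$, $M$ and $M'$. For $1\le i\le n$, scenario $i$ has state $i$, return $e_i$ and weight $1/U'(-M)$. Scenario $0$ has state $1$, return $\kappa e_0$ and weight $1/(\kappa U'(\kappa M'))$.

Let $z=(M',-M,\dots,-M)$. At the position $z+(r,h)$, the expression in (11) equals a constant plus
$$J(B,r,h)=\sum_{i=1}^n\frac{U(-M)-U(-M+h_i-B(i))}{U'(-M)}+\frac{U(\kappa M')-U(\kappa M'+\kappa r-B(1))}{\kappa U'(\kappa M')}.$$

The following estimates are uniform over the $B_j$ and over $C$. As $M\to\infty$, the first sum tends to $\gamma^{-1}\sum_i(e^{\gamma(B(i)-h_i)}-1)$. If $A(\infty)=0$, the last term tends to $-r+B(1)/\kappa$ as $M'\to\infty$. If instead $r=0$ on $C$, the last term is $O(1/\kappa)$ uniformly in $M'$, because $A\le\gamma$. Choosing $\kappa$ and $M$ large, and then $M'$ large, we make $n/\gamma+\min_CJ$ as close to (14) as we wish.

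Lemma 2.3 requires the constraint set to contain $0$. We show that adjoining $0$ does not change the minimum. There is a constant $c$, independent of the parameters, such that on $C$ and for all large $M'$,
$$|\partial J/\partial h_i|\le c,\qquad \partial J/\partial r\le-1/c,\qquad |r|,|h_i|\le c.$$
The derivative at $z+(r,h)$ along the vector pointing to the origin is therefore at least
$$(M'-c)/c-nc(M+c),$$
which is positive for large $M'$. By convexity, a minimizer over $z+C$ is also a minimizer over the convex hull of $z+C$ and $0$. Apply Lemma 2.3 to this hull. ∎

**PROOF OF THEOREM 1.1.** The sets $\mathcal D_\gamma$ and $\mathcal P_\gamma$ are closed, so Lemma 2.1 gives one inclusion in each part.

Let $\ell\in\mathcal D_\gamma$, and fix finitely many claims $B_j$ and $\varepsilon>0$. The functional $\ell$ is increasing and continuous along constants. Hence there are a finite partition of $\Omega_0$ into non-null sets, and claims $B_j^-\le B_j\le B_j^+$ which are constant on its atoms, with
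$$\ell(B_j^+)-\ell(B_j^-)<\varepsilon.$$
Loss functionals are increasing, so it suffices to approximate $\ell$ at the $B_j^\pm$. Lemma 3.1 does this by a market whose states are the atoms. To obtain a market over $\Omega_0$, draw $\iota$ at time $T$ from $P_0$ conditioned on the atom that has occurred. This proves (i).

Let $p\in\mathcal P_\gamma$. The same argument applies to the homogeneous functional $e^{\gamma p}$, with no condition on $A(\infty)$. A loss functional $\ell'$ sufficiently close to it satisfies
$$\ell'\big(B_j-p(B_j)-\varepsilon\big)<\ell'(0)<\ell'\big(B_j-p(B_j)+\varepsilon\big).$$
The corresponding indifference price of $B_j$ is then within $\varepsilon$ of $p(B_j)$. ∎

**PROOF OF THEOREM 1.2(i).** Let $\ell$ be a loss functional. It is finite, convex and increasing, so at each $B$ it has a subgradient $\nu$, which is a positive element of $(L^\infty)^*$.

Let $\Gamma_r\downarrow\emptyset$. Apply monotone convergence to each admissible portfolio in (2). This gives $\ell(B+1_{\Gamma_r})\downarrow\ell(B)$, and hence $\nu(\Gamma_r)\to0$. Thus $\nu$ has a density in $L^1_+(P_0)$, and Lemma 2.2(i) gives (6).

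Conversely, let $\mathcal V\subset\mathbb R^{m+1}$ be the set of vectors $(\beta-\alpha u(B_j))_j$ obtained from the given $U$ in elementary markets. The value of a lottery between two markets is the weighted average of their values. Hence $\mathcal V$ is convex.

If (6) holds strictly, it holds with the same $Y_j$ for all vectors near $(\ell_j)$. By Lemma 2.2(ii) and Theorem 1.1(i), all these vectors lie in the closure of $\mathcal V$. A convex subset of $\mathbb R^{m+1}$ contains the interior of its closure, so $(\ell_j)\in\mathcal V$. ∎

**PROOF OF THEOREM 1.2(ii).** If $Y_j=y_j\,dQ_j/dP_0$ with $y_j>0$, then

$$D(Y_k|Y_j)=y_k\mathcal H(Q_k|Q_j)+y_k\log(y_k/y_j)-y_k+y_j\ge y_k\mathcal H(Q_k|Q_j). \tag{15}$$

Apply the proof of (i) to $-u$ at the claims $B_j-p_j$. The values there are all equal, and the subgradients are nonzero by Lemma 2.1. Thus (6) and (15) give (7).

Conversely, put $y_j=e^{\gamma p_j}$ and $\ell_j=y_j/\gamma$. By the equality in (15), the system (7) is then the same as (6), and all the $r_j$ vanish. So $\hat\ell$ is homogeneous, and it is positive because $\hat\ell(0)=\ell_0>0$. By Lemma 2.1, it is a positive multiple of $e^{\gamma\hat p}$ with $\hat p\in\mathcal P_\gamma$.

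For exponential utility we have $u=u(0)e^{\gamma p}$. Theorem 1.1(ii) therefore places $(\ell_j)$ in the closure of the convex set of vectors $(-\alpha u(B_j))_j$ obtained from elementary markets. If (7) is strict, this remains true after any small perturbation of $p_0,\dots,p_m$. We conclude as in (i). ∎

**PROOF OF LEMMA 3.2.** In (12) we may restrict $h$ to the span of the $R_s$. There the sum has a positive definite Hessian, and it is coercive by the absence of arbitrage. The elements of $\mathcal K$ are therefore smooth, by the implicit function theorem. Translating $B$ only changes the weights, so $\mathcal K$ is a convex cone which is invariant under translations of the argument.

By Lemma 3.1(ii), there are $F_N\in\mathcal K$ converging to $F$ on a countable dense set. By convexity they converge locally uniformly.

Let $\varphi\ge0$ be a smooth mollifier with small support. In the $C^2$ norm on a given compact set, $\varphi*F$ is close to $F$, and $\varphi*F_N\to\varphi*F$. In the same norm, $\varphi*F_N$ is the limit of its Riemann sums, which belong to $\mathcal K$. ∎

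**PROOF OF THEOREM 1.2(iii).** For a homogeneous $C^2$ function $F$, the matrix
$$\gamma\operatorname{diag}(\nabla F)-D^2F$$
annihilates the constants. Call $F$ *strict* if, at every point, this matrix is positive definite modulo constants and $D^2F$ is positive definite. A strict $F$ is positive, increasing and convex. It also satisfies (5), because its Hessian in $w=e^{\gamma B}$ is congruent to the negative of the displayed matrix.

For $F=e^{\gamma p}$ and $q=\nabla p$, the two quadratic forms are
$$\gamma F\,(\gamma\operatorname{Var}_q-D^2p)\quad\text{and}\quad\gamma F\,(D^2p+\gamma\,q\otimes q).$$
Thus (8) says that $W_0:=e^{\gamma p}$ is strict.

Choose a smooth function $\chi$ which is invariant under the addition of constants, and has compact support modulo constants. We require that $\chi=1$ at $0$ and on the given bounded set.

Given a strict $W_k$, use Lemma 3.2 to choose $F_k\in\mathcal K$ so close to $W_k/2$ that
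$$W_{k+1}:=\tfrac12W_k+\chi\,\big(\tfrac12W_k-F_k\big)$$
is strict and at most $\frac23W_k$. This is possible because, by homogeneity, the conditions need only be checked on a compact set. On $\{\chi=1\}$ we have $W_{k+1}=W_k-F_k$, and hence
$$e^{\gamma p}=\sum_kF_k.$$

After relabeling, each $F_k$ has the form (12). Let $h^*$ be its minimizer at $B=0$. Replacing $\pi_s$ by $\pi_se^{-\gamma h^*\cdot R_s}$, and then rescaling the returns, does not change $F_k$. We may therefore assume that
$$\sum_s\pi_sR_s=0,\qquad|R_s|\le1,\qquad\sum_s\pi_s=F_k(0).$$

The weights of all the scenarios now sum to $e^{\gamma p(0)}=1$, so they define $P$. Reveal $k$ at time $T/2$. At time $T$ reveal $s$, and let $S$ jump by $R_s$. Then $S$ is a bounded martingale, and $-u\ge\sum_kF_k$.

For the reverse inequality, trade optimally for the first $N$ values of $k$, and do not trade otherwise. This portfolio is admissible. Letting $N\to\infty$ gives $-u=\sum_kF_k$. ∎

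**PROOF OF LEMMA 3.3.** Let $\mathcal M^a$ be the set of local martingale measures $Q\ll P$. For $U(x)=-e^{-x}$, Theorem 1.1 of [16] gives
$$\log(-u(B))=\max_{Q\in\mathcal M^a}\big\{E_Q[B]-\mathcal H(Q|P)\big\}.$$
The maximizer for $B=0$ dominates every $Q\in\mathcal M^a$ of finite entropy, because $x\log x$ has slope $-\infty$ at $0$. Conditioning $P$ on its support changes all finite entropies by the same constant, and leaves the prices unchanged. We may thus assume that some equivalent local martingale measure has finite entropy.

Under this assumption, the results of [6, 9] state that the maximizer $Q^B$ is equivalent to $P$, and that
$$dQ^B/dP=\exp(B-X^B_T)/(-u(B)).$$
Here $X^B$ is a stochastic integral of $S$ which is a martingale under every $Q\in\mathcal M^a$ of finite entropy.

We use the claims
$$B^k=\log(nq^k),\qquad B^{k,a}=B^k+c^a\quad(k\ne a,\ a\le d+1).$$
The first order conditions show that the minimum in (13) is attained at $t=0$ for $B^k$, and at $t=e_a$ for $B^{k,a}$. In both cases $p_*=0$. Freezing $t$ gives a smooth majorant which touches the convex function $p_*$. So $p_*$ is differentiable at both claims, with gradient $q^k$.

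The law $\mu^B$ of $\iota$ under $Q^B$ is a subgradient of the indifference price at $B$. Hence $\mu^B\to q^k$ for $B=B^k$ and for $B=B^{k,a}$. In particular, these laws are eventually strictly positive.

For two of these claims $B$ and $B'$, let $R$ be the probability measure with density $(\mu^B/\mu^{B'})(\iota)$ with respect to $Q^{B'}$. Then

$$X^{B'}_T-X^B_T=\log\frac{dQ^B}{dR}+g,\qquad g:=B'-B+p(B)-p(B')+\log\frac{\mu^B}{\mu^{B'}}. \tag{16}$$

The left side has mean zero under $Q^B$, so $\mathcal H(Q^B|R)=-\mu^B\cdot g$.

For the pairs $(B^k,B^l)$ and $(B^{k,a},B^{l,a})$ we have $g\to0$. For the pair $(B^k,B^{k,a})$ we have $g\to c^a$, and $q^k\cdot c^a=0$. In all three cases $\mathcal H(Q^B|R)\to0$, so $\|Q^B-R\|\to0$ by Pinsker's inequality.

Given $\iota$, the measures $R$ and $Q^{B'}$ have the same conditional laws. This proves (i) with $Q^k=Q^{B^k}$. It also shows that $\|Q^{B^{k,a}}-Q^k\|\to0$.

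Furthermore, $\log x\le x-1$ gives
$$E_{Q^B}\big|\log(dQ^B/dR)\big|\le\mathcal H(Q^B|R)+\|Q^B-R\|\to0.$$
Write $X^k$ and $X^{k,a}$ for the integrals belonging to $B^k$ and $B^{k,a}$. By (16), each of

$$X^l-X^k,\qquad X^{l,a}-X^{k,a},\qquad X^{k,a}-X^k-M^{k,a} \tag{17}$$

is a martingale under the corresponding $Q^B$, with terminal value tending to $0$ in $L^1(Q^B)$.

Burkholder's inequality [5] states that, for a $Q$-martingale $Z$ and a predictable process with $|K|\le1$,
$$\varepsilon\,Q\big(|(K\cdot Z)_T|>\varepsilon\big)\le c\,E_Q|Z_T|,$$
where $c$ is a universal constant. The integrals of $K$ with respect to the processes (17) therefore tend to $0$ in probability.

For each $a$, fix some $l\ne a$ and put $G^a=X^{l,a}-X^l$. Then (ii) holds. For every $k\ne a$, the process $G^a-M^{k,a}$ is a signed sum of the three processes in (17), which gives (iii). ∎

**PROOF OF THEOREM 1.3.** The inclusions are clear, since we may add a constant asset. Lemma 3.1(ii) gives $\mathcal P^n_\gamma=\mathcal P_\gamma$.

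Take $\gamma=1$ and $1\le d<n$. Lemma 2.3, with $C=[0,1]^{d+1}$ and returns $R_i=(c^a(i))_{a\le d+1}$, shows that $p_*\in\mathcal P_1^{d+1}$.

Assume that $p_*\in\mathcal P_1^d$. Indifference prices are 1-Lipschitz for the supremum norm on $\mathbb R^n$. So $p_*$ is the limit of the prices of a sequence of markets with $d$ assets, and Lemma 3.3 applies. We take all limits along a fixed free ultrafilter, so that every tight sequence of laws converges.

Let $K$ be a sequence of predictable processes with $|K|\le1$, and let $k\ne a$. The variables $(K\cdot M^{k,a})_T$ have mean zero under $Q^k$ and are bounded in $L^2(Q^k)$. By Lemma 3.3, the conditional law of $(K\cdot G^a)_T$ given $\iota=i$ has a limit. This limit is the same under each of the measures $Q^l$, and its mean is
$$\eta^a_i(K)=\lim E_{Q^k}\big[(K\cdot M^{k,a})_T\,\big|\,\iota=i\big].$$

The vector $\eta^a(K)$ is thus orthogonal to the $n-1$ independent vectors $q^k$, $k\ne a$. It follows that
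$$\eta^a(K)=\lambda_a(K)\,c^a$$
for a scalar $\lambda_a(K)$, which is additive in $K$. By Lemma 3.3(ii), $\lambda_a(1)=1$.

We claim that $\lambda_a$ does not depend on $a$. Let $a\ne b$. Since $n\ge3$, we can choose $k\notin\{a,b\}$, and then $\sum_iq^k_ic^a(i)c^b(i)=-\theta^2$. Hence
$$-\theta^2\lambda_a(K)=\lim E_{Q^k}\big[(K\cdot M^{k,a})_T\,c^b\big]=\lim E_{Q^k}\Big[\int_0^TK\,d[M^{k,a},M^{k,b}]\Big].$$
The last expression is symmetric in $a$ and $b$, which proves the claim. Write $\lambda$ for the common functional.

The $d+1$ portfolios $H^a$ take their values in $\mathbb R^d$. Gaussian elimination therefore provides predictable processes $K^1,\dots,K^{d+1}$ with
$$\sum_aK^aH^a=0,\qquad\sum_a|K^a|=1.$$

Fix $b$ and let $\sigma=\operatorname{sign}K^b$. Then $\sum_a(\sigma K^a\cdot G^a)_T=0$. Pass to the joint limit law of the summands given $\iota=i$, and take means. We obtain
$$\sum_a\lambda(\sigma K^a)\,c^a=0.$$
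The $c^a$ are linearly independent, so $\lambda(|K^b|)=0$. Summing over $b$ gives $\lambda(1)=0$, whereas $\lambda(1)=1$. This contradiction shows that $p_*\notin\mathcal P_1^d$. ∎
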